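\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal cumulative constraint violation in online convex optimization by acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for online convex optimization with a fixed constraint $g(x)\le0$ that
observes only values and subgradients at the points it plays. Under this feedback, Yuan and
Lamperski obtained $O(\sqrt T)$ regret with $\sum_{t=1}^T([g(x_t)]_+)^2=O(\sqrt T)$.
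With the same order of regret, we reduce the squared violation to $O(\log T)$ for Lipschitz
constraints, to $O(T^{-\nu})$ for constraints with $\nu$-H\"older gradients, and to $O(1/T)$ for
smooth constraints. In the smooth case every single violation is $O(1/T)$, so the total
violation is bounded. The algorithm does not need to know the smoothness, and its bounds
involve neither the dimension nor a Slater constant. More generally, we determine the
dimension-free minimax squared violation over the worst $k$ steps, up to absolute constants, as a
function of $k$, $\nu$ and the allowed regret. The lower bound holds for randomized algorithms.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $x_t$ at each time $t$ and then pays
$f_t(x_t)$ for a convex loss $f_t$ that it did not know in advance. Given a feasible set $S$
described by a convex constraint $g(x)\le0$, the learner is judged by
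\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S}\sum_{t=1}^Tf_t(x).
\end{equation}
Projected gradient descent has regret $O(\sqrt T)$ \cite{zinkevich}, but each of its projections is
a convex program in $g$.

Mahdavi, Jin and Yang \cite{mahdavi} replaced the projection by one evaluation of $g$ and a
subgradient, and bounded the long-term violation $\sum_tg(x_t)$ by $O(T^{3/4})$. This was
extended in \cite{jenatton}, and improved under Slater's condition in \cite{yu2017}. Since negative
terms can hide violations in such a sum, Yuan and Lamperski \cite{yuan} turned to
$[g(x_t)]_+=\max\{0,g(x_t)\}$. Their main theorem gives $O(\sqrt T)$ regret and
$\sum_t([g(x_t)]_+)^2=O(\sqrt T)$. For smooth $g$ they also bound each violation by $O(T^{-1/6})$.

Later work strengthened these guarantees. Sinha and Vaze \cite{sinha} obtained
$\sum_t[g(x_t)]_+=O(\sqrt T\log T)$, even for time-varying constraints; see also \cite{yu2026}.
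For smooth constraints, Kolev, Martius and Muehlebach \cite{kolev} obtained
$[g(x_t)]_+=O(1/\sqrt t)$, and hence squared violation $O(\log T)$. Hutchinson and Alizadeh
\cite{hutchinson} obtained small or zero violation under a Slater-type condition, with constants
that diverge as the condition degenerates.

We determine the optimal rates when no such condition is available. One algorithm, with regret at
most $18GR\sqrt T$ for $G$-Lipschitz losses on a ball of radius $R$, covers the following cases.

\textbf{Lipschitz Case:} Under the assumptions of \cite{yuan}, the squared violation is
$O(\log T)$ and each violation is $O(T^{-1/4})$. A step takes time linear in the dimension.

\textbf{Smooth Case:} If the constraints have Lipschitz gradients, each violation is $O(1/T)$.
Thus $\sum_t[g(x_t)]_+=O(1)$, and the squared violation is $O(1/T)$. If the gradients are only
$\nu$-H\"older, the squared violation is $O(T^{-\nu})$ and each violation is
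$O(T^{-(1+3\nu)/4})$. The losses may be nonsmooth and adversarial throughout.

We also prove that none of these rates can be improved in high dimension. The gain in the smooth
case comes from an accelerated feasibility method that keeps running while the losses move its
target. Its queries must be the played points, so they have to be nearly feasible and have low regret
at the same time.

\section{Problem Formulation}

Let $\B\subset\mathbb R^d$ be the Euclidean ball of radius $R$ about the origin, and write $\Pi$
for Euclidean projection. For convex functions $g_1,\dots,g_m$, put $g=\max_ig_i$ and
$S=\{x\in\B:g(x)\le0\}$. A bound on $[g(x_t)]_+$ also bounds every $[g_i(x_t)]_+$.

After playing $x_t\in\B$, the learner receives $\nabla_t\in\partial f_t(x_t)$, together with values
and subgradients of the constraints at $x_t$. It forms one of the two models
\begin{equation}\label{eq:models}
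\ell_t(x)=g(x_t)+\ip{s_t}{x-x_t}
\qquad\text{or}\qquad
\ell_t(x)=\max_i\big\{g_i(x_t)+\ip{s_{t,i}}{x-x_t}\big\},
\end{equation}
where $s_t\in\partial g(x_t)$ and $s_{t,i}\in\partial g_i(x_t)$. They coincide when $m=1$.

Our algorithm has one parameter $b\ge1$, which sets the regret that the user will accept. We make
three assumptions.
\begin{enumerate}
\item The set $S$ is nonempty, the losses are convex, and $\|\nabla_t\|\le G$.
\item For some $\nu\in[0,1]$ and $L\ge0$, which the learner need not know,
\begin{equation}\label{eq:holder}
\ell_t(x)\le g(x)\le\ell_t(x)+L\|x-x_t\|^{1+\nu}\qquad\text{for all }t\text{ and }x\in\B.
\end{equation}
\item The origin satisfies $g(0)\le L(R/b)^{1+\nu}$.
\end{enumerate}
If the constraint subgradients have norm at most $L_g$, as in \cite{yuan}, then both models satisfy
\eqref{eq:holder} with $\nu=0$ and $L=2L_g$. If
$\|\nabla g_i(x)-\nabla g_i(y)\|\le L\|x-y\|^\nu$ for all $i$, then the second model satisfies
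\eqref{eq:holder}. The third assumption holds whenever $0\in S$, which is part of the formulation in
\cite{mahdavi,yuan}. Proposition~\ref{prop:lipschitz} dispenses with it in the Lipschitz case.

We will bound $\sum_{t\in A}([g(x_t)]_+)^2$ for every set $A$ of steps. The choice
$A=\{1,\dots,T\}$ is the square-cumulative constraint of \cite{yuan}, and $|A|=1$ gives the single
step violation. The answer for $|A|=k$ is expressed by
\begin{equation}\label{eq:psi}
\Psi_\nu(k,b)=\Big(\frac{k}{b^4}\Big)^{\nu}\Lambda^{1-\nu},
\qquad
\Lambda=\min\Big\{\log\Big(1+\frac kb\Big),\frac1\nu\Big\},
\end{equation}
where $1/0=\infty$. The letters $c$ and $C$ denote positive absolute constants, which we have not
optimized.

\section{Algorithm}

\subsection{Upper Bounds:}

\begin{algorithm}[tb]
\caption{Accelerated Online Convex Optimization with Cumulative Constraints}
\label{alg}
\begin{algorithmic}[1]
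\STATE {\bfseries Input:} radius $R$, loss gradient bound $G$, parameter $b\ge1$.
\STATE {\bfseries Initialization:} $w_0=y_0=z_0=0$, \ $n_0=h_0=\alpha_0=1$, \ $b_1=b$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t=(1-\alpha_{t-1})y_{t-1}+\alpha_{t-1}z_{t-1}$, and obtain $\nabla_t$ and $\ell_t$.
\STATE With $\rho_t=R/b_t$, take the gradient step
\[
w_t=\Pi_\B\Big(w_{t-1}+\frac5{12}\,\frac{z_{t-1}-w_{t-1}}{n_{t-1}}-\frac{\rho_t}{12G}\nabla_t\Big).
\]
\STATE Compute $z_t=\Pi_{S_t}(w_t)$, where
\[
S_t=\{x\in\B:\ \ell_t(x)\le0,\ \ip{w_{t-1}-z_{t-1}}{x-z_{t-1}}\le0\}.
\]
\STATE Set $n_t=1+\|z_t-w_t\|/\rho_t$, \ $h_t=\min\{h_{t-1}+1,n_t\}$, \ $\alpha_t=h_t/n_t^2$.
\STATE Set $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$ \ and \ $b_{t+1}=\sqrt{b_t^2+h_t/36}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} maintains three points. The point $w_t$ follows the losses in steps of length at
most $\rho_t/2$. Its projection onto an outer approximation of $S$ is $z_t$, and $n_t$ measures their
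distance in units of $\rho_t$. The point $y_t$ is a moving average of the projections. The played
point $x_t$ is what $y_t$ would be if the projection and its weight did not change at time $t$.

The projection $z_t$ lies in the span of $w_t$ and the normals of the linear inequalities defining
$S_t$. With the first model in \eqref{eq:models}, it is therefore a projection onto a ball and two
halfspaces in at most three dimensions, and a step costs $O(d)$ operations. With the second model it
is a problem in at most $m+2$ dimensions.

The relation between $x_t$, $y_t$ and $z_t$ is taken from the accelerated level methods of offline
optimization \cite{lan,chen,deng}. So is the halfspace that summarizes the earlier cuts; see also
\cite{bental}. Here the center $w_t$ is moved by an adversary, and the usual weights of order $1/t$
would leave $x_t$ too far behind it. The new ingredient is the weight $\alpha_t=h_t/n_t^2$. It equals
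$1/n_t$ while $n_t$ changes slowly. After a jump in $n_t$, it drops quadratically and then recovers
gradually. This keeps the errors caused by successive jumps from adding up.

Our main result follows. The proofs are given in the supplemental materials.

\begin{theorem}\label{thm:upper}
Under Assumptions 1--3, for every $T$, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le GR\Big(6b+12\min\Big\{\frac Tb,\,12\sqrt T\Big\}\Big),
\]
and for every finite nonempty set $A$ of steps,
\[
\sum_{t\in A}\big([g(x_t)]_+\big)^2\le CL^2R^{2+2\nu}\,\Psi_\nu(|A|,b).
\]
In particular, $b=\sqrt T$ gives $\Reg_T\le18GR\sqrt T$ and
\[
\sum_{t=1}^T\big([g(x_t)]_+\big)^2\le
CL^2R^{2+2\nu}\,T^{-\nu}\min\{\log(1+T),1/\nu\}^{1-\nu}.
\]
\end{theorem}

The last bound is $O(\log T)$ for $\nu=0$ and $O(1/T)$ for $\nu=1$. Since the algorithm uses neither
$\nu$ nor $L$, the theorem holds for all valid pairs $(\nu,L)$ at once. Its violation bound is derived
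from the following estimate for a single step.

\begin{lemma}\label{lem:step}
Let $C_0=3628$. Under Assumptions 1--3, for every $t\ge1$,
\[
[g(x_t)]_+\le C_0L\rho_t^{1+\nu}h_{t-1}^{(1-\nu)/2}
\le CLR^{1+\nu}\max\{b,\sqrt t\}^{-(1+3\nu)/2}.
\]
\end{lemma}

A large violation thus requires a large $h_{t-1}$, which increases $b_t$ and shortens all later steps.
Shorter steps would normally increase the regret. However, $h_{t-1}$ is large only when $w_{t-1}$ is
far from $z_{t-1}$, and then the move towards $z_{t-1}$ brings it closer to every feasible point. This
gain pays for the shorter steps. A related charging argument bounds the number of oracle calls in
\cite{garber}, and the exponential potential of \cite{sinha} also gives the losses less weight as
violation accumulates.

\subsection{Lower Bounds:}

Call an instance \emph{admissible} if its losses are linear, $G$-Lipschitz and fixed in advance, and it
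has one convex constraint $g$ such that $g\le0$ near the origin and
$\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|^\nu$ for $x\ne y$. Consider any algorithm, possibly randomized,
that plays in $\B$ and observes $f_t$, $g(x_t)$ and $\nabla g(x_t)$ after step $t$. It may know
$G,R,L,\nu,T$ and use unlimited memory and computation.

\begin{theorem}\label{thm:lower}
Let $\nu\in[0,1]$, $G,R,L>0$, $\sqrt T\le b\le T/64$, $k\in\{1,\dots,T\}$ and $d\ge CT^4\log T$.
Suppose that an algorithm has $\E\,\Reg_T\le GRb$ on every admissible instance. Then there are an
admissible instance and a set $A\subseteq\{1,\dots,T\}$ of size $k$ for which
\[
\E\sum_{t\in A}[g(x_t)]_+\ge cLR^{1+\nu}\sqrt{k\,\Psi_\nu(k,b)},
\qquad
\E\sum_{t\in A}\big([g(x_t)]_+\big)^2\ge c^2L^2R^{2+2\nu}\,\Psi_\nu(k,b).
\]
The constraint in this instance is $(LR^\nu/2)$-Lipschitz.
\end{theorem}

For $b\ge18\sqrt T$, Algorithm~\ref{alg} with parameter $b/18$ has regret at most $GRb$, and
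$\Psi_\nu(k,b/18)\le18^4\Psi_\nu(k,b)$. Hence, for $18\sqrt T\le b\le T/64$, the two theorems match up
to an absolute constant, uniformly in $\nu$, $k$, $b$ and $T$. By the Cauchy--Schwarz inequality, they
also match for the unsquared violation.

\section{Relation with Previous Results}

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
& Constraints & $\sum_t([g(x_t)]_+)^2$ & $\sum_t[g(x_t)]_+$ & $[g(x_t)]_+$\\
\midrule
Yuan and Lamperski \cite{yuan} & Lipschitz & $\sqrt T$ & $T^{3/4}$ & --\\
Sinha and Vaze \cite{sinha} & Lipschitz & -- & $\sqrt T\log T$ & --\\
This paper & Lipschitz & $\log T$ & $\sqrt{T\log T}$ & $T^{-1/4}$\\
\midrule
This paper & H\"older, $0<\nu<1$ & $T^{-\nu}$ & $T^{(1-\nu)/2}$ & $T^{-(1+3\nu)/4}$\\
\midrule
Yuan and Lamperski \cite{yuan} & smooth & $\sqrt T$ & $T^{3/4}$ & $T^{-1/6}$\\
Kolev et al.\ \cite{kolev} & smooth & $\log T$ & $\sqrt T$ & $t^{-1/2}$\\
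This paper & smooth & $1/T$ & $1$ & $1/T$\\
\bottomrule
\end{tabular}
\caption{Dimension-free violation rates at $O(\sqrt T)$ regret, with first-order feedback and no
Slater constant. Our rows use $b=\sqrt T$ and $0\in S$, and all their entries are tight.}
\label{tab}
\end{table}

Table~\ref{tab} compares Theorem~\ref{thm:upper} with the closest earlier bounds. The first
proposition shows that the improvement over \cite[Theorem 1]{yuan} needs neither the horizon nor a
feasible starting point.

\begin{proposition}\label{prop:lipschitz}
Suppose that Assumption 1 holds and the constraint subgradients on $\B$ have norm at most $L_g$. With
$b=1$, Algorithm~\ref{alg} satisfies, for all $T$ and $i$,
\begin{align*}
\Reg_T&\le150GR\sqrt T,&
\sum_{t=1}^T\big([g_i(x_t)]_+\big)^2&\le CL_g^2R^2\log(1+T),\\
[g_i(x_T)]_+&\le CL_gR\,T^{-1/4},&
\sum_{t=1}^T[g_i(x_t)]_+&\le CL_gR\sqrt{T\log(1+T)}.
\end{align*}
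\end{proposition}

For smooth constraints and $0\in S$, the choice $b=1$ in Lemma~\ref{lem:step} gives
$[g(x_t)]_+=O(1/t)$ without knowledge of the horizon. The method of \cite{kolev}, which also projects
onto linearized constraints, has rate $O(1/\sqrt t)$.

Next, \cite[Proposition 3]{yuan} trades regret $O(T^\beta)$, for $\beta\ge1/2$, against squared
violation $O(T^{1-\beta})$. We can now give the exact trade-off.

\begin{proposition}\label{prop:tradeoff}
Fix $\beta\in[1/2,1)$ and $\nu\in[0,1]$, and let $0\in S$. The optimal dimension-free squared violation
at regret $O(T^\beta)$ is $\Theta(\log T)$ if $\nu=0$, and $\Theta(T^{\nu(1-4\beta)})$ if $\nu>0$. The
optimal bound on the largest single violation is $\Theta(T^{-\beta(1+3\nu)/2})$.
Algorithm~\ref{alg} with $b=T^\beta$ attains both.
\end{proposition}

Given a strictly feasible point, the Polyak steps of \cite{hutchinson} avoid all violation, with a regret
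bound in which $\sqrt T$ is multiplied by a condition number; see \cite{zhang} for a data-dependent
refinement. For smooth constraints, Lemma~\ref{lem:step} makes this cost additive.

\begin{proposition}\label{prop:slater}
Suppose that Assumptions 1 and 2 hold with $\nu=1$, that $g(0)\le-\xi<0$, and that $L$ and $\xi$ are
known. Then one can guarantee $g(x_t)\le0$ for all $t\le T$ and
\[
\Reg_T\le GR\big(18\sqrt T+C_0LR^2/\xi\big).
\]
\end{proposition}

Finally, the algorithms of \cite{yi,guo,balasundaram} solve a convex program involving the whole
constraint function at every step. With that access, a fixed constraint can be met exactly by projecting
onto $S$. They lie outside the feedback model of \cite{yuan}, and Theorem~\ref{thm:lower} does not apply
to them.

\section{Conclusion}

We have determined the dimension-free trade-off between regret and squared constraint violation when
a fixed constraint is observed to first order at the played points. At regret $O(\sqrt T)$, the optimal
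squared violation ranges from $\Theta(\log T)$ for Lipschitz constraints to $\Theta(1/T)$ for smooth
ones, and one algorithm attains the whole range. The results are theoretical, and the constants in the
violation bounds are large. We have not determined the rates in a fixed dimension or for strongly convex
losses.

\newpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\appendix

\section{Proof of Theorem \ref{thm:upper}}

We first collect the geometric properties of the iterates. Write $D_t=\|z_t-w_t\|$. By construction,
\[
1\le h_t\le n_t,\qquad n_t^{-2}\le\alpha_t\le n_t^{-1},\qquad\rho_{t+1}\le\rho_t .
\]

\begin{lemma}\label{lem:basic}
The algorithm is well defined, its points lie in $\B$, and the following hold.
\begin{enumerate}
\item[(a)] For $t\ge0$ and $u\in S$, we have $\ip{w_t-z_t}{u-z_t}\le0$.
\item[(b)] For $t\ge1$, we have $n_t\le3b_t$, \ $b_{t+1}-b_t\le1$, \ $b_t\ge\max\{b,\sqrt t/6\}$, and
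\[
\rho_t^2\le(1+\alpha_t/4)\rho_{t+1}^2,\qquad\rho_t\le(1+\alpha_t/8)\rho_{t+1}.
\]
\item[(c)] For $t\ge0$, we have $\rho_{t+1}(n_t-1)\le D_t\le\rho_{t+1}n_t$. For $t\ge1$, the vector added
to $w_{t-1}$ in the gradient step has norm at most $\rho_t/2$, and so $\|w_t-w_{t-1}\|\le\rho_t/2$.
\item[(d)] For $t\ge1$, we have $n_{t-1}\le n_t+\frac12$, \ $-\frac12\le h_t-h_{t-1}\le1$, and
\[
\|z_t-z_{t-1}\|^2\le\rho_t^2\big((n_t+\tfrac12)^2-n_{t-1}^2\big).
\]
\item[(e)] For $t\ge1$, we have $(1-\alpha_t)h_{t-1}\le h_t-\frac12$.
\item[(f)] For $t\ge0$, we have $\|z_t-y_t\|\le5\rho_{t+1}n_t$ and $\|x_{t+1}-w_t\|\le4\rho_{t+1}n_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $t=0$ is trivial. If (a) holds at $t-1$, then $\ell_t\le g$ gives $S\subseteq S_t$. Hence
$z_t$ exists, and the optimality condition for the projection gives (a) at $t$. The points $w_t,z_t$ lie in
$\B$ by definition, and $x_t,y_t$ are convex combinations of points of $\B$.

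(b) Since $D_t\le2R$, we have $n_t\le1+2b_t\le3b_t$. Therefore $b_{t+1}-b_t\le h_t/(72b_t)\le1$ and
\[
\frac{\rho_t^2}{\rho_{t+1}^2}=1+\frac{h_t}{36b_t^2}\le1+\frac{h_t}{4n_t^2}=1+\frac{\alpha_t}4
\le\Big(1+\frac{\alpha_t}8\Big)^2 .
\]
Also $b_t^2\ge b^2+(t-1)/36\ge t/36$.

(c) We have $D_0=0$ and $n_0=1$. For $t\ge1$ we have $D_t=\rho_t(n_t-1)$, and the bounds on $D_t$ follow
from (b) and $(1+\alpha_t/8)(n_t-1)\le n_t$. The added vector has norm at most
$\frac5{12}\rho_t+\frac1{12}\rho_t$, and $\Pi_\B$ is non-expansive.

(d) Since $z_t\in S_t$, we have $\ip{z_t-z_{t-1}}{z_{t-1}-w_{t-1}}\ge0$. Thus
\[
\|z_t-z_{t-1}\|^2+D_{t-1}^2\le\|z_t-w_{t-1}\|^2\le(D_t+\rho_t/2)^2=\rho_t^2(n_t-\tfrac12)^2 .
\]
With $D_{t-1}\ge\rho_t(n_{t-1}-1)$, this gives $n_{t-1}-1\le n_t-\frac12$ and
\[
\|z_t-z_{t-1}\|^2\le\rho_t^2\big((n_t-\tfrac12)^2-(n_{t-1}-1)^2\big)
\le\rho_t^2\big((n_t+\tfrac12)^2-n_{t-1}^2\big).
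\]
The bounds on $h_t-h_{t-1}$ follow from the definition of $h_t$ and
$n_t\ge n_{t-1}-\frac12\ge h_{t-1}-\frac12$.

(e) This is clear if $h_t=h_{t-1}+1$. Otherwise $h_t=n_t$ and $\alpha_t=1/h_t$, so by (d) the left side
is at most $(1-1/h_t)(h_t+\frac12)\le h_t-\frac12$.

(f) We show by induction that $\|y_t-w_t\|\le4\rho_{t+1}h_t$, which is trivial for $t=0$. By (c) and (e),
\begin{align*}
\|y_t-w_t\|&\le(1-\alpha_t)\|y_{t-1}-w_{t-1}\|+\|w_t-w_{t-1}\|+\alpha_tD_t\\
&\le4\rho_t(h_t-\tfrac12)+\tfrac12\rho_t+\rho_t=\rho_t(4h_t-\tfrac12).
\end{align*}
By (b) and $\alpha_th_t\le1$, this is at most $4\rho_{t+1}h_t$. Both claims now follow from
$D_t\le\rho_{t+1}n_t$, since $x_{t+1}$ is a convex combination of $y_t$ and $z_t$.
\end{proof}

The violation bound below uses Lemma~\ref{lem:step}. Its proof, in the next section, depends only on
Lemma~\ref{lem:basic} and the assumptions.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
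\textbf{Regret.} Fix $u\in S$ and put $r_t=\|w_t-u\|^2$. Lemma~\ref{lem:basic}(a) gives
$\ip{z_{t-1}-w_{t-1}}{w_{t-1}-u}\le-D_{t-1}^2$. Expanding the gradient step and using
Lemma~\ref{lem:basic}(c), we obtain
\[
r_t\le r_{t-1}-\frac56\,\frac{D_{t-1}^2}{n_{t-1}}-\frac{\rho_t}{6G}\ip{\nabla_t}{w_{t-1}-u}
+\frac{\rho_t^2}4 .
\]
Parts (c) and (f) of the lemma give $D_{t-1}^2/n_{t-1}\ge\rho_t^2(n_{t-1}-2)$ and
$\|x_t-w_{t-1}\|\le4\rho_tn_{t-1}$. By convexity of $f_t$,
\begin{equation}\label{eq:oneregret}
\frac{f_t(x_t)-f_t(u)}G\le\frac{\ip{\nabla_t}{w_{t-1}-u}}G+4\rho_tn_{t-1}
\le\frac6{\rho_t}(r_{t-1}-r_t)-\rho_tn_{t-1}+12\rho_t .
\end{equation}
We have $r_0\le R^2$ and $r_t\le4R^2$. Also $b_t-b_{t-1}\le h_{t-1}/(36b_t)$ for $t\ge2$. Summation by
parts yields
\[
\sum_{t=1}^T\frac6{\rho_t}(r_{t-1}-r_t)\le6Rb+24R\sum_{t=2}^T(b_t-b_{t-1})
\le6Rb+\frac23\sum_{t=2}^T\rho_th_{t-1}.
\]
Since $h_{t-1}\le n_{t-1}$, the negative terms of \eqref{eq:oneregret} absorb the last sum. Hence
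$\Reg_T\le GR(6b+12\sum_{t\le T}1/b_t)$, and Lemma~\ref{lem:basic}(b) bounds $\sum_{t\le T}1/b_t$ by
$\min\{T/b,12\sqrt T\}$.

\textbf{Violation.} Let $k=|A|$ and $a_t=h_{t-1}/b_t^2$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:onesquare}
\big([g(x_t)]_+\big)^2\le C_0^2L^2R^{2+2\nu}\,b_t^{-4\nu}a_t^{1-\nu}.
\end{equation}
If $\nu=1$, the claim follows from $b_t\ge b$. Let $\nu<1$, and put $p=4\nu/(1-\nu)$ and
$b_0=\sqrt{b^2-1/36}\ge b/2$. For all $t\ge1$ we then have $h_{t-1}=36(b_t^2-b_{t-1}^2)$, so
$a_t\le72(b_t-b_{t-1})/b_t$. The intervals $(b_{t-1},b_t]$ are disjoint, lie in $[b_0,\infty)$ and have
length at most $1$. Since $s^{-1-p}$ is decreasing,
\[
\sum_{t\in A}a_tb_t^{-p}\le72\int_{b_0}^{b_0+k}s^{-1-p}\,ds
\le72\,b_0^{-p}\min\Big\{\log\Big(1+\frac k{b_0}\Big),\frac1p\Big\}\le144\,b_0^{-p}\Lambda .
\]
By H\"older's inequality,
\[
\sum_{t\in A}b_t^{-4\nu}a_t^{1-\nu}\le k^\nu\Big(\sum_{t\in A}a_tb_t^{-p}\Big)^{1-\nu}
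\le144\,k^\nu b_0^{-4\nu}\Lambda^{1-\nu}\le16\cdot144\,\Psi_\nu(k,b).
\]
Together with \eqref{eq:onesquare}, this proves the theorem.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}

The model $\ell_t$ is built at $x_t$ and used at $y_t$. The main step is to bound a discounted sum of the
squared distances between these points.

\begin{lemma}\label{lem:energy}
Let $U_0=\rho_1^2$ and $U_t=(1-\alpha_t)U_{t-1}+\|y_t-x_t\|^2$. Then $U_t\le1600\rho_{t+1}^2$ for all
$t\ge0$.
\end{lemma}

\begin{proof}
Put $\tau_t=h_t/n_t=\alpha_tn_t\in(0,1]$. Fix $t\ge1$. Write $n,h,\alpha,\tau$ for the values at time
$t-1$, and $n',h',\alpha',\tau'$ for those at time $t$. Define
\[
\theta=n/n',\qquad P=\tau^2|1-\theta^2| .
\]
By Lemma~\ref{lem:basic}(d), $\theta\le\frac32$ and $|h'-h|\le1$. The latter gives $h'^2\le h^2+2h'$, that
is,
\begin{equation}\label{eq:tau}
\tau'^2\le\theta^2\tau^2+2\alpha' .
\end{equation}
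If $\theta>1$, then Lemma~\ref{lem:basic}(d) gives $\theta^2-1\le\frac5{4n'}$ and
$\tau^2\le h/n\le\frac{3h'}{2n'}$, so $P\le2\alpha'$. If $\theta\le1$, then $P=\tau^2(1-\theta^2)$. In
both cases, \eqref{eq:tau} yields
\begin{equation}\label{eq:P}
P\le\tau^2(1-\theta^2)+4\alpha'\le\tau^2-\tau'^2+6\alpha' .
\end{equation}

The definitions of $x_t$ and $y_t$ give
\[
y_t-x_t=\alpha'(z_t-z_{t-1})+(\alpha'-\alpha)(z_{t-1}-y_{t-1}).
\]
For the first term, Lemma~\ref{lem:basic}(d) shows that
\[
\frac{\alpha'^2\|z_t-z_{t-1}\|^2}{\rho_t^2}\le\tau'^2(1-\theta^2)+\alpha'^2\big(n'+\tfrac14\big)
\le(P+2\alpha')+\tfrac54\alpha' .
\]
Here we used \eqref{eq:tau} when $\theta\le1$; when $\theta>1$, the term $\tau'^2(1-\theta^2)$ is
negative. For the second term, we have the identity
\[
n(\alpha'-\alpha)=\theta\,\frac{h'-h}{n'}+\tau(\theta^2-1).
\]
Since $n'^{-2}\le\alpha'$ and $|1-\theta^2|\le\frac54$, its square is at most
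$\frac92\alpha'+\frac52P$. Moreover, $\|z_{t-1}-y_{t-1}\|\le5\rho_tn$ by Lemma~\ref{lem:basic}(f).
Combining the two terms and applying \eqref{eq:P},
\begin{equation}\label{eq:error}
\frac{\|y_t-x_t\|^2}{\rho_t^2}\le2\big(P+\tfrac{13}4\alpha'\big)+50\big(\tfrac52P+\tfrac92\alpha'\big)
\le127(\tau^2-\tau'^2)+1000\alpha' .
\end{equation}

We now prove by induction that $U_t\le\rho_{t+1}^2(1600-127\tau_t^2)$. This holds for $t=0$. If it holds at
$t-1$, then \eqref{eq:error} gives
\begin{align*}
U_t&\le\rho_t^2\big((1-\alpha')(1600-127\tau^2)+127(\tau^2-\tau'^2)+1000\alpha'\big)\\
&\le\rho_t^2\big(1600-127\tau'^2-473\alpha'\big).
\end{align*}
The last bracket lies in $[0,1600]$. Replacing $\rho_t^2$ by its upper bound $(1+\alpha'/4)\rho_{t+1}^2$
therefore adds at most $400\alpha'$ to the bracket, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
As in \cite{devolder,nesterov}, we bound the H\"older term by a quadratic plus a constant. For any
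$\sigma>0$, let $M=L\sigma^{\nu-1}$ and $\varepsilon=L\sigma^{1+\nu}$. Considering $r\le\sigma$ and
$r>\sigma$ separately shows that $Lr^{1+\nu}\le Mr^2+\varepsilon$ for all $r\ge0$.

The model $\ell_t$ is convex, lies below $g$, and satisfies $\ell_t(z_t)\le0$. Hence
$\ell_t(y_t)\le(1-\alpha_t)g(y_{t-1})$, and \eqref{eq:holder} gives
\[
[g(y_t)]_+\le(1-\alpha_t)[g(y_{t-1})]_++M\|y_t-x_t\|^2+\varepsilon .
\]
By Assumption 3, $[g(y_0)]_+\le MU_0+\varepsilon$. Induction with Lemma~\ref{lem:basic}(e) now shows that
\[
[g(y_t)]_+\le MU_t+2\varepsilon h_t\qquad\text{for all }t\ge0 .
\]

We pass from $y_t$ to the played point $x_{t+1}=(1-\alpha_t)y_t+\alpha_tz_t$, for $t\ge1$. As before,
$\ell_t(x_{t+1})\le[g(y_t)]_+$. Lemmas~\ref{lem:basic}(f) and \ref{lem:energy} give
\[
\|x_{t+1}-x_t\|\le\alpha_t\|z_t-y_t\|+\|y_t-x_t\|\le5\rho_{t+1}+\sqrt{U_t}\le45\rho_{t+1}.
\]
A second application of \eqref{eq:holder} yields
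\[
g(x_{t+1})\le(1600+45^2)M\rho_{t+1}^2+3\varepsilon h_t .
\]
The iterates do not depend on $\sigma$, so for the given $t$ we may take
$\sigma=\rho_{t+1}/\sqrt{h_t}$. Then both $M\rho_{t+1}^2$ and $\varepsilon h_t$ equal
$L\rho_{t+1}^{1+\nu}h_t^{(1-\nu)/2}$. This proves the first inequality of the lemma from the second step
on. For $x_1=0$ it follows from Assumption 3. The second inequality follows from $h_{t-1}\le3b_t$ and
$b_t\ge\max\{b,\sqrt t/6\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

By rescaling, we may assume $G=R=L=1$. The constraint will be a maximum of affine functions that are
discovered one at a time \cite{nemirovski}. We smooth it locally as in \cite{guzman}, and use random
directions to handle randomized algorithms as in \cite{woodworth}. The losses force the algorithm to
attempt many such problems in succession. They grow geometrically from phase to phase, so that gains
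made in earlier phases cannot pay for skipping a later one.

\begin{lemma}\label{lem:hard}
Let $J,K,N$ be positive integers with $JKN\le T$ and $N\sqrt K\ge3\cdot4^Jb$. For an algorithm as in
Theorem~\ref{thm:lower}, there is an admissible instance, with $g$ nonnegative and $\frac12$-Lipschitz,
such that
\[
\frac1{JKN}\sum_{t=1}^{JKN}\E\,g(x_t)\ge\frac1{2000}\,(KN)^{-(1+\nu)/2}N^{-\nu}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The instance.} Divide the first $JKN$ steps into $J$ consecutive phases, and each phase
into $K$ consecutive blocks of $N$ steps. For such a step $t$, let $j(t)\le J$ be its phase, $i(t)\le JK$
its block, and $l(t)\in\{1,\dots,N\}$ its position in the block.

Assign a unit vector $e_i$ to each block and a unit vector $q_t$ to each of these steps. There are at most
$2T$ vectors. Each is supported on its own group of $d'=\lfloor d/(2T)\rfloor$ coordinates, where its
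entries are independent uniform signs divided by $\sqrt{d'}$. The vectors are thus independent and
orthonormal. Put
\[
a=\frac1{\sqrt{2K}},\qquad\lambda=\frac a{22N^{3/2}},\qquad
\phi_t(x)=\frac{\ip{e_{i(t)}}x}{\sqrt N}-\ip{q_t}x-8\lambda\,l(t).
\]
Let $F_t=\max\{0,\phi_1,\dots,\phi_t\}$ and $F=F_{JKN}$. These functions are convex and $2$-Lipschitz.

For a convex $2$-Lipschitz function $H$ on $\mathbb R^d$, define the Moreau envelope
\[
\widetilde H(x)=\min_y\Big\{H(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.
\]
It is convex and differentiable, its gradient is $(1/\lambda)$-Lipschitz, and
$\nabla\widetilde H(x)=(x-y)/\lambda\in\partial H(y)$ at the minimizer $y$ \cite[Chapter 6]{beck}.
Consequently $\|\nabla\widetilde H\|\le2$ and $\|x-y\|\le2\lambda$. The Lipschitz property also gives
$H-2\lambda\le\widetilde H\le H$.

Our instance is
\[
g=\frac{\lambda^\nu}4\widetilde F,\qquad f_t(x)=-4^{j(t)-J}\ip{e_{i(t)}}x ,
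\]
with $f_t=0$ for $t>JKN$. The function $g$ is nonnegative and $\frac12$-Lipschitz, and it vanishes
wherever $F$ does, in particular near the origin. For $r=\|x-y\|>0$,
\[
\|\nabla g(x)-\nabla g(y)\|\le\lambda^\nu\min\{r/\lambda,1\}\le r^\nu .
\]
So the instance is admissible for every realization of the vectors. For each phase $j$, let
\[
u_j=a\sum_{i\text{ in phase }j}e_i+\frac a{\sqrt N}\sum_{t\text{ in phase }j}q_t .
\]
Then $\|u_j\|^2=2Ka^2=1$, and $\phi_t(u_j)=-8\lambda\,l(t)<0$ for all $t$. Hence $u_j\in S$.

\textbf{Step 2: Later directions stay hidden.} Consider an auxiliary run with the same internal randomness
and losses, in which the constraint feedback at step $t$ comes from $\lambda^\nu\widetilde F_t/4$. Its point
$\hat x_t$ is independent of the vectors in
\[
\mathcal V_t=\{q_s:s\ge t\}\cup\{e_i:i>i(t)\}.
\]
Let $\mathcal E$ be the event that $|\ip v{\hat x_t}|\le\lambda$ for all $t\le JKN$ and all
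$v\in\mathcal V_t$. Since $\|\hat x_t\|\le1$, Hoeffding's inequality and a union bound give
\[
\Pr(\mathcal E^c)\le4T^2\exp(-d'\lambda^2/2)\le\frac1{100T}.
\]
The last inequality holds because $\lambda^{-2}=968KN^3\le968T^3$ and $d\ge CT^4\log T$.

Suppose that $\mathcal E$ occurs, and let $\|x-\hat x_t\|\le3\lambda$. Then $|\ip vx|\le4\lambda$ for all
$v\in\mathcal V_t$. If $s>t$ is in the same block as $t$, this gives
$\phi_s(x)-\phi_t(x)\le8\lambda-8\lambda=0$. If $s$ is in a later block, it gives $\phi_s(x)\le0$. Thus
$F=F_t$ within distance $3\lambda$ of $\hat x_t$, and so $\widetilde F=\widetilde F_t$ within distance
$\lambda$ of $\hat x_t$. The auxiliary feedback therefore equals the true feedback at $\hat x_t$. By
induction, $x_t=\hat x_t$ for all $t\le JKN$ on $\mathcal E$.

\textbf{Step 3: Small loss requires violation.} On $\mathcal E$,
\[
\widetilde F(x_t)\ge\phi_t(x_t)-2\lambda\ge\frac{\ip{e_{i(t)}}{x_t}}{\sqrt N}-11N\lambda
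=\frac a{\sqrt N}\Big(\frac{\ip{e_{i(t)}}{x_t}}a-\frac12\Big).
\]
Put
\[
\delta=\frac{\lambda^\nu a}{4\sqrt N}\ge\frac1{176}(KN)^{-(1+\nu)/2}N^{-\nu}.
\]
Off $\mathcal E$ we use $\ip{e_{i(t)}}{x_t}\le1$ and $g\ge0$. Since $\Pr(\mathcal E^c)/a\le\frac1{16}$, we
obtain
\begin{equation}\label{eq:gain}
\frac{\E\ip{e_{i(t)}}{x_t}}a\le\frac9{16}+\frac{\E\,g(x_t)}\delta ,
\end{equation}
where the expectation is over both the vectors and the algorithm.

\textbf{Step 4: Every phase contributes.} Let
$V_j=(KN\delta)^{-1}\sum_{t\text{ in phase }j}\E\,g(x_t)$. Fix $j$, and replace all losses after phase $j$
by zero. The instance remains admissible, and the points played up to the end of phase $j$ do not change.
The point $u_j$ has loss $0$ in earlier phases and loss $-4^{j-J}a$ at each step of phase $j$. The regret
guarantee and \eqref{eq:gain} give
\[
b\ge4^{j-J}aKN\Big(1-\sum_{r\le j}4^{r-j}\big(\tfrac9{16}+V_r\big)\Big)
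\ge4^{j-J}aKN\Big(\frac14-\sum_{r\le j}4^{r-j}V_r\Big).
\]
By hypothesis, $4^{j-J}aKN\ge4^{1-J}N\sqrt{K/2}\ge8b$. Hence $\sum_{r\le j}4^{r-j}V_r\ge\frac18$ for every
$j$. Summing over $j$ gives $\frac43\sum_rV_r\ge J/8$. The average of $\E\,g(x_t)$ over the first $JKN$
steps is therefore at least $3\delta/32$. Some realization of the vectors attains at least this average, and
$3/(32\cdot176)>1/2000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find an instance and a set $A$ of size $k$ with
\begin{equation}\label{eq:goal}
\frac1k\sum_{t\in A}\E\,g(x_t)\ge c\,b^{-2\nu}\Big(\frac\Lambda k\Big)^{(1-\nu)/2}
=c\sqrt{\frac{\Psi_\nu(k,b)}k}.
\end{equation}
This is the first claim, and the second follows from it by Jensen's inequality.

\textbf{Case 1: $k\ge64b$.} Choose
\[
J=\big\lfloor\min\{\log_{64}(k/b),1/\nu\}\big\rfloor,\quad W=3\cdot4^Jb,\quad k'=\frac kJ,\quad
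N=\Big\lceil\frac{2W^2}{k'}\Big\rceil,\quad K=\Big\lfloor\frac{k'}N\Big\rfloor .
\]
Then $J\ge1$, $J\nu\le1$ and $J\ge c\Lambda$. Since $W^2\ge T\ge k'$, we have $N\le3W^2/k'$. Since
$k'/W\ge16^J/(3J)\ge5$, we also have $N\le k'$. Thus $K\ge1$ and $k'/2\le KN\le k'$. It follows that
$N^2K\ge W^2$ and $k/2\le JKN\le k$, so Lemma~\ref{lem:hard} applies. For $A=\{1,\dots,k\}$, the left side
of \eqref{eq:goal} is at least
\[
\frac1{4000}\,k'^{-(1+\nu)/2}\Big(\frac{k'}{3W^2}\Big)^\nu
=\frac{(27\cdot16^J)^{-\nu}}{4000}\,b^{-2\nu}\Big(\frac Jk\Big)^{(1-\nu)/2}.
\]
Because $J\nu\le1$, the leading factor is bounded below by an absolute constant. This proves
\eqref{eq:goal}.

\textbf{Case 2: $k<64b$.} Apply Case 1 with $k_0=\lceil64b\rceil\le T$. In the resulting instance, the
average of $\E\,g(x_t)$ over the first $k_0$ steps is at least $cb^{-(1+3\nu)/2}$. Let $A$ consist of the
$k$ steps among them with the largest $\E\,g(x_t)$. The average over $A$ is no smaller, and \eqref{eq:goal}
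follows from $\Lambda/k\le1/b$.
\end{proof}

\section{Proof of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:lipschitz}]
Assumption 2 holds with $\nu=0$ and $L=2L_g$. For any $u\in S$ we have $g(0)\le g(u)+L_g\|u\|\le L_gR$, so
Assumption 3 holds with $b=1$. Theorem~\ref{thm:upper} gives the bounds on the regret and the squared
violation, and Lemma~\ref{lem:step} gives the single step bound. The remaining bound follows from the
Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Let $b$ be a constant multiple of $T^\beta$. Then $\Psi_0(T,b)=\Theta(\log T)$, and
$\Psi_\nu(T,b)=\Theta(T^{\nu(1-4\beta)})$ for fixed $\nu>0$. Also
$\Psi_\nu(1,b)=\Theta(T^{-\beta(1+3\nu)})$. Theorem~\ref{thm:upper} with $b=T^\beta$ gives the upper bounds,
with regret at most $18GRT^\beta$. Conversely, an algorithm with regret $O(T^\beta)$ satisfies the
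hypothesis of Theorem~\ref{thm:lower} for some such $b\ge\sqrt T$ and all large $T$. Taking $k=T$ and $k=1$
gives the lower bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slater}]
We tighten the constraint, as in \cite{mahdavi,hutchinson}. Let $\gamma=C_0LR^2/T$. If $\gamma>\xi$, always
play the origin; the regret is at most $GRT\le GR\cdot C_0LR^2/\xi$.

Otherwise, run Algorithm~\ref{alg} with $b=\sqrt T$ on the constraint $g+\gamma$ and the models
$\ell_t+\gamma$. The origin is feasible for this constraint, so Lemma~\ref{lem:step} gives
$g(x_t)+\gamma\le C_0L\rho_t^2\le\gamma$. For $u\in S$, the point $(1-\gamma/\xi)u$ satisfies the tightened
constraint by convexity, and it lies within $R\gamma/\xi$ of $u$. The regret against $u$ is therefore at most
$18GR\sqrt T+GRT\gamma/\xi$, as claimed.
\end{proof}

\end{document}
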